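# Sharp Rates for In-Context Uncertainty Quantification with a Finite Context Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression prompts offer a tractable way to ask how much pretraining data in-context learning needs. We study joint mean and variance prediction from $n$ pretraining sequences of length $T$, under a context window $S$. For this problem, Liu, Cai, Chen and Li (2024) state an excess risk bound of $\tilde{\mathcal O}(\sqrt{\min\{S,T\}/(nT)})$ for empirical risk minimization (ERM). We show that the minimax rate is $\tilde\Theta(1/(n\min\{S,T\}))$. The upper bound is attained by an aggregated predictor with window $S$, measured against the best decoder-only Transformer with the same window. It holds with high probability and needs only boundedness. The change of estimator is necessary: any method returning a single Transformer from the class can incur $\Omega(1/\sqrt n)$, so the earlier bound fails on new tasks when $S\ll T$. On the pretraining tasks, where the earlier argument does apply, we improve the ERM bound to $\tilde{\mathcal O}(1/\sqrt{nT})$.

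## 1 Introduction

A pretrained Transformer can adapt to a new task from the examples in its prompt, an ability known as in-context learning (ICL) (Brown et al., 2020; Garg et al., 2022). Pretraining data can grow through more tasks or through longer sequences. Samples from one sequence share a task, so the value of longer sequences is unclear, especially when the model reads only a window of each one.

We determine this value, up to logarithms, in the uncertainty quantification model of Liu et al. (2024). There are three contributions.

- We construct a predictor with window $S$ and excess risk $\tilde{\mathcal O}(1/(n\min\{S,T\}))$ (Theorem 3.1), and prove a matching lower bound (Theorem 3.2(a)). The Transformer class need not approximate the Bayes-optimal predictor. The main tool is a new oracle inequality for aggregating learning rules, whose remainder decays with the product of the number of tasks and the prompt length (Theorem 3.5).

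- We settle the worst-case rate of ERM on new tasks: it is $\tilde\Theta(1/\sqrt n)$, whatever $S$ and $T\ge2$ are (Theorem 3.2(b)). On the pretraining tasks, we remove the factor $\sqrt{\min\{S,T\}}$ from the earlier bound (Proposition 3.3).

- We show that our predictor keeps an excess risk of $\tilde{\mathcal O}(1/\min\{S,T\})$ under arbitrary bounded task and covariate shifts (Proposition 4.1).

Appendix A reviews further literature and the origins of our techniques.

## 2 Problem Setup

A *task* is the law $P$ of a pair $(x,y)\in\mathbb R^d\times\mathbb R$. Tasks are drawn from a prior $\Pi$. Liu et al. (2024) use *regression priors*, where $y=f(x)+\sigma\epsilon$, the pair $(f,\sigma)$ is random, and the laws of $x$ and $\epsilon$ are fixed. Our upper bounds allow any prior, while our lower bounds use regression priors.

The dataset $\mathcal D$ is generated by drawing $P_1,\dots,P_n$ independently from $\Pi$, and then $T$ independent pairs from each $P_i$.

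Let $S\ge1$, $s_t=\min\{t-1,S\}$ and $\bar S=\min\{S,T\}$. A *window-$S$ predictor* $A$ maps $x_t$ and the preceding $s_t$ pairs to a mean $\hat y$ and an uncertainty $\hat\sigma>0$. Its loss is
$$\ell((\hat y,\hat\sigma),y)=\log\hat\sigma+\frac{(y-\hat y)^2}{2\hat\sigma^2}.$$
Write $R_t(A\mid P)$ for the expected loss at time $t$ on a fresh sequence from $P$, and $R(A\mid P)$ for its average over $t\le T$. Averaging these over $P\sim\Pi$ gives $R_t(A)$ and $R(A)$.

The benchmark is the class $\{\mathrm{TF}_\theta:\theta\in\Theta\}$ of Transformers with window $S$, $L$ layers, and $M$ softmax heads of dimension $d_m$. Appendix B defines it and states the two boundedness assumptions, which hold throughout.

**Definition 2.1 (Excess risk).** $\mathcal E(A)=R(A)-\min_{\theta\in\Theta}R(\mathrm{TF}_\theta)$.

The estimator $\hat\theta^{\rm ERM}$ minimizes the average of the $nT$ training losses over $\Theta$. Constants $C,c>0$ depend only on the architecture and the boundedness parameters. We take $\delta\in(0,1/2)$ and write $\Lambda=\log(2nT/\delta)$.

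### 2.1 Motivation for separating two risks

Theorem 3.2 of Liu et al. (2024) asserts that, with high probability,
$$\mathcal E(\mathrm{TF}_{\hat\theta^{\rm ERM}})\le\tilde{\mathcal O}\big(\sqrt{\bar S/(nT)}\big).\tag{1}$$
Its proof conditions on $P_1,\dots,P_n$. Under this conditioning, the empirical risk concentrates around the *risk on the pretraining tasks*,
$$\bar R(\theta)=\frac1n\sum_{i=1}^nR(\mathrm{TF}_\theta\mid P_i).$$
A final expectation over the tasks does not turn $\bar R$ into $R$, because $\hat\theta^{\rm ERM}$ depends on those tasks. The gap between the two risks need not shrink with $T$. It therefore remains to decide whether long sequences help on new tasks.

## 3 In-Context Learning on the Pretraining Distribution

Our main result shows that they do, until their length reaches the window.

**Theorem 3.1.** *Consider Transformers with causal attention. From $\mathcal D$ one can construct a window-$S$ predictor $\hat A$ with the following property. For every prior $\Pi$, with probability at least $1-\delta$,*
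$$R_t(\hat A)-\min_{\theta\in\Theta}R_t(\mathrm{TF}_\theta)\le\frac{C\Lambda^{d_m+2}}{n\min\{s_t+1,\;T-s_t\}}\quad\text{for all }t\le T,\tag{2}$$
*and consequently*
$$\mathcal E(\hat A)\le\frac{C\Lambda^{d_m+3}}{n\min\{S,T\}}.\tag{3}$$

**Proof sketch.** First, a change of output coordinates makes the loss strongly convex (Lemma D.2). Second, the functions of the query that a Transformer can produce, over all weights and all contexts, have polylogarithmic metric entropy (Lemma D.3). Third, a context of $s$ pairs therefore confines the task to a set on which loss differences between these functions are nearly known. Fourth, a minimax argument on this set gives predictions that tolerate a learning rate of order $s$ across tasks, up to logarithms. Lastly, a multiplicative update over the $n$ tasks yields the product $ns$ (Lemma D.5). Appendices C.1 and C.2 give the full proof.

The next theorem shows that the rate is optimal and that ERM cannot reach it. This theorem and the two propositions after it hold for both causal and unmasked attention.

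**Theorem 3.2 (Lower bounds).** *Let $n,S\ge1$ and $T\ge2$.*

*(a) Suppose $d\ge3$, $d_h\ge2$ and $B_{\rm TF},B_H\ge10$. Let $S'\ge1$. For every procedure returning a window-$S'$ predictor $\hat A$, there is a regression prior under which, with probability at least $1/3$,*
$$\mathcal E(\hat A)\ge \frac{c}{n\min\{S',T\}}.$$

*(b) Suppose $B_H\ge2$, and $B_{\rm TF}>0$ is below a threshold depending only on $L,M,d$. For every procedure returning some $\hat\theta\in\Theta$, there is a regression prior under which, with probability at least $1/3$,*
$$\mathcal E(\mathrm{TF}_{\hat\theta})\ge c/\sqrt n .$$

The priors may be taken to have densities (Remark C.2). Part (b) thus contradicts (1) once $T/S$ exceeds the hidden logarithmic factors. The version of (1) for $\bar R$ is true and can be sharpened.

**Proposition 3.3 (ERM).** *With probability at least $1-\delta$,*
$$\bar R(\hat\theta^{\rm ERM})-\min_\theta\bar R(\theta)\le C\log^L(eT)\sqrt{\frac{\Lambda}{nT}},\qquad \mathcal E(\mathrm{TF}_{\hat\theta^{\rm ERM}})\le C\sqrt{\frac\Lambda n}.$$

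If the learner may read more pairs than the benchmark, a simpler method suffices. The following is a high-probability form of the classical progressive mixture rule.

**Proposition 3.4 (A longer window).** *For each integer $k\ge0$, there is a procedure returning a window-$(S+k)$ predictor $\hat A$ such that, with probability at least $1-\delta$,*
$$\mathcal E(\hat A)\le \frac{C\Lambda^2}{n\min\{k+1,T\}}.$$

**Comparison with earlier bounds.** Ignoring logarithms, (3) is smaller than (1) whenever $T<n\bar S^3$. For $S\ge T$, it replaces $1/\sqrt n$ by $1/(nT)$. When $T\gg n\bar S^3$, Theorem 3.2(a) shows that no window-$S$ predictor satisfies (1) in general. In every regime, (3) improves on the true worst-case rate of ERM.

Li et al. (2023) obtain $\tilde{\mathcal O}(1/\sqrt{nT})$ on the pretraining tasks without truncation. Proposition 3.3 extends their stability argument by noting that one pair enters only $S$ later windows.

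Several other works have fast rates on new tasks, but keep a term of order $1/n$. Wakayama and Suzuki (2026) study uniform attention with $m$ features and a Hölder Bayes predictor. They obtain an approximation error plus $\tilde{\mathcal O}(m/(nT)+1/n)$. The general oracle inequality of Wang and Wang (2026) contains a $1/n$ term and a constant multiple of the approximation error. Furuya et al. (2026) also obtain a statistical term of order $1/n$, and Riou et al. (2023) prove that learning a Gibbs prior costs $\mathcal O(1/n)$. Bound (3) divides this term by $\bar S$ and has leading constant one on the benchmark.

With the full history, a rate of $1/(nT)$ in expectation, averaged over positions, follows from mixture arguments (Yang and Barron, 1999; Catoni, 2004; see Jeon et al., 2024, for Bayesian ICL). We do not claim that case as new. Such arguments score each candidate on earlier positions. At a full window this requires pairs that have already been discarded, which is why Proposition 3.4 gives only $1/n$ at $k=0$. Doubling the window changes the problem, since the extra pairs alone can lower the risk by order $1/S$, far more than $1/(nS)$. Theorem 3.1 uses no extra pairs and controls each position separately. To our knowledge, it is the first distribution-free bound below $1/n$ of this kind.

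**Extension to other classes of learning rules.** Theorem 3.1 follows from a statement that does not involve Transformers. Let $\mathcal X,\mathcal Y$ be finite sets of any size, and let $\mathcal A$ be a convex subset of a Euclidean space. Suppose that, for some $\gamma\in(0,1]$ and all $a,a',y$,
$$|\ell(a,y)-\ell(a',y)|\le\|a-a'\|\le1,\qquad \ell\Big(\frac{a+a'}2,y\Big)\le\frac{\ell(a,y)+\ell(a',y)}2-\gamma\|a-a'\|^2.\tag{4}$$
After rescaling, this also covers bounded squared loss.

For $g:\mathcal X\to\mathcal A$, put $\ell_g(x,y)=\ell(g(x),y)$. Write $Ph$ for $\int h\,dP$. A *rule* $A$ sends each context $Z\in(\mathcal X\times\mathcal Y)^s$ to a map $A(Z):\mathcal X\to\mathcal A$. Its risk is
$$\mathcal R(A)=\mathbb E_{P\sim\Pi}\,\mathbb E_{Z\sim P^s}\,P\ell_{A(Z)}.$$

**Theorem 3.5 (Aggregation of learning rules).** *Assume (4). Let $A_1,\dots,A_N$ be arbitrary rules taking values in a finite set $\mathcal G$ of maps. Let $s\ge0$, $k\ge1$ and $K=\log(2n(s+k)|\mathcal G|)$. From $n$ tasks with $s+k$ pairs each, one can construct a rule $\hat A$ such that, with probability at least $1-\delta$,*
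$$\mathcal R(\hat A)-\min_j\mathcal R(A_j)\le\frac{C_0K\log(2N/\delta)}{\gamma\,n\min\{s+1,k\}}.\tag{5}$$
*Moreover, for every dataset and every task $P$,*
$$\mathbb E_{Z\sim P^s}P\ell_{\hat A(Z)}\le\min_{g\in\mathcal G}P\ell_g+\frac{C_0K}{\gamma(s+1)}.\tag{6}$$
*Here $C_0$ is a universal constant.*

## 4 In-Context Learning under Task and Covariate Shifts

A test task may lie outside the support of $\Pi$ and may have a different covariate law. The same predictor then continues to learn from its window.

**Proposition 4.1.** *Let $\hat A$ be the predictor of Theorem 3.1. For every dataset, every task $P$ satisfying Assumption B.2, and every $t\le T$,*
$$R_t(\hat A\mid P)\le\min_{\theta\in\Theta}R_t(\mathrm{TF}_\theta\mid P)+\frac{C\log^{d_m+1}(2nT)}{s_t+1}.$$

The benchmark here is tuned to the shifted task. Averaging over $t$ gives $\tilde{\mathcal O}(1/\bar S)$.

## 5 Conclusion and Limitations

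Up to logarithms, the effective pretraining sample size is $n\min\{S,T\}$. A larger window therefore lowers the minimax estimation error, as well as the error caused by truncation. ERM does not obtain this gain in the worst case.

The results have three limitations. First, our predictor uses covering nets and is not computationally efficient. Second, the architecture is treated as fixed: the constants grow rapidly with depth and weight norms, as in Liu et al. (2024), and the logarithmic exponent grows with $d_m$. Third, Theorem 3.1 uses the causal mask. For unmasked models with $L\ge2$ and $S<T$, we obtain the rate in (3) only by allowing window $2S$, through Proposition 3.4.

## A Related Works

**Generalization in sequence prediction.** Kavian et al. (2026) prove bounds of order $\sqrt{\tau/(nT)}$, times an information term, for Markov data with mixing time $\tau$. A sequence with a latent task generally does not mix, since the task is never forgotten. Cao et al. (2026) give two-sided bounds for finite vocabularies in terms of context probabilities. Wang and Wang (2026) also find minimax rates for the total Kullback–Leibler risk under a shared smoothness structure. That risk includes the uncertainty about the test task, which cancels in the excess risk studied here.

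**Aggregation.** Slow rates for proper learning of nonconvex classes go back to Lee et al. (1998). Lemma D.4 is a variant of the star and midpoint constructions of Audibert (2007), Mendelson (2019) and Kanade et al. (2024). Van Erven et al. (2015) use minimax arguments to connect fast-rate conditions with mixability. Lemma D.5 is in the spirit of the online-to-batch conversions of Wintenberger (2017) and van der Hoeven et al. (2023). We also use median-of-means estimation (see Lugosi and Mendelson, 2019). The new step is to play the aggregation game only on a confidence set built from the prompt, which raises the learning rate in proportion to the prompt length.

**Compression of attention.** Summarizing exponential kernel sums by low-order moments is a known computational device (Greengard and Strain, 1991; Alman and Song, 2023). Lemma D.3 uses it to bound a metric entropy.

## B Transformer Model

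Let $d\ge2$ and embed each label as $ye_1\in\mathbb R^d$. A context $Z$ of $s$ pairs and a query $x$ form the tokens $h_1,\dots,h_{2s+1}$, with $h_{2s+1}=x$. Each of the $L$ layers replaces $h_i$ by
$$h_i'+A_2\,\mathrm{ReLU}(A_1h_i'),\qquad h_i'=h_i+\sum_{\text{heads}}\frac{\sum_{j\in J_i}e^{\langle W_Kh_j,W_Qh_i\rangle}W_Vh_j}{\sum_{j\in J_i}e^{\langle W_Kh_j,W_Qh_i\rangle}}.$$
Each head has its own $W_Q,W_K\in\mathbb R^{d_m\times d}$ and $W_V\in\mathbb R^{d\times d}$. Each layer has its own $A_1,A_2^\top\in\mathbb R^{d_h\times d}$. If $h$ is the final state of the query, then
$$\mathrm{TF}_\theta(Z,x)=\big(p_1^\top h,\ \log(1+e^{p_2^\top h})\big).$$

Attention is *causal* if $J_i=\{1,\dots,i\}$, and *unmasked* if $J_i$ contains all tokens. Liu et al. (2024) study a decoder-only model, but write it without the mask and identify the two versions in their Remark B.4. The versions coincide for $L=1$ and can differ for $L\ge2$, so we distinguish them.

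### B.1 Assumptions

These are Assumptions B.5 and B.6 of Liu et al. (2024).

**Assumption B.1.** $\Theta$ consists of all parameters in which every weight matrix, and each of $p_1,p_2$, has Frobenius norm at most $B_{\rm TF}$.

**Assumption B.2.** Almost surely, $\|x\|_2\le B_H$ and $|y|\le B_H$.

For $\varepsilon\le1/2$, the set $\Theta$ has an $\varepsilon$-net of size $N$ with $\log N\le C\log(1/\varepsilon)$.

## C Proofs of the Main Results

### C.1 Proof of Theorem 3.5

Set
$$\varepsilon=\frac1{n(s+k)},\quad B=\Big\lceil8\log\frac{4|\mathcal G|^3}\varepsilon\Big\rceil,\quad\rho_0=\frac{16B}{s+1},\quad\rho=\frac{16B}{\min\{s+1,k\}},\quad\beta=\frac{2\gamma}9,\quad\eta=\frac\beta{12\rho}.$$
Let $\mathcal U=\{(g+g')/2:g,g'\in\mathcal G\}$. For $u\in\mathcal U$ and $g\in\mathcal G$, put $h_{u,g}=\ell_u-\ell_g$. Let $\mathcal H$ consist of these functions and their squares. It has at most $2|\mathcal G|^3$ members, all with values in $[-1,1]$.

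Split each sequence into its first $s$ pairs $Z$ and the empirical law $Q$ of its last $k$ pairs. Given the task, $Z$ and $Q$ are independent.

**Step 1: a confidence set.** If $s\ge B$, take $B$ disjoint blocks of $\lfloor s/B\rfloor$ pairs from $Z$, and let $\hat m_h$ be a median of the block averages of $h$. If $s<B$, put $\hat m_h=0$. Define
$$\mathcal C(Z)=\{P:(Ph-\hat m_h)^2\le\rho_0Ph^2\text{ for all }h\in\mathcal H\}.$$
This set is convex, since each left side is convex in $P$ and each right side is linear. For every $P$,
$$\mathbb P_{Z\sim P^s}\big(P\notin\mathcal C(Z)\big)\le\varepsilon/2.\tag{7}$$
For $s<B$ this holds because $\rho_0\ge1$. Otherwise, each block has at least $s/(2B)$ pairs. By Chebyshev's inequality, its squared error exceeds $\rho_0Ph^2\ge 8B\,Ph^2/s$ with probability at most $1/4$. By Lemma E.2, half or more of the blocks fail with probability at most $e^{-B/8}$. A union bound over $\mathcal H$ proves (7).

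**Step 2: admissible predictions.** Call $u\in\mathcal U$ *admissible* for $Z$ if some $\bar P\in\mathcal C(Z)$ satisfies
$$\bar Ph_{u,g}\le-\beta\,\bar Ph_{u,g}^2\quad\text{for all }g\in\mathcal G.\tag{8}$$
By Lemma D.4, every $\bar P\in\mathcal C(Z)$ has such a $u$.

Fix $u,\bar P$ as in (8), any $P\in\mathcal C(Z)$, and any $g$. Write $h=h_{u,g}$, $v=Ph^2$ and $\bar v=\bar Ph^2$. The constraints for $h^2$, together with $h^4\le h^2$, give $|v-\bar v|\le\sqrt{\rho_0}(\sqrt v+\sqrt{\bar v})$. Hence $\sqrt v\le\sqrt{\bar v}+\sqrt{\rho_0}$. The constraints for $h$ now give
$$Ph\le\bar Ph+\sqrt{\rho_0v}+\sqrt{\rho_0\bar v}\le-\beta\bar v+2\sqrt{\rho_0\bar v}+\rho_0\le2\rho_0/\beta.\tag{9}$$
Since $\rho\ge\rho_0$ and $\rho\ge2\log(2/\varepsilon)/k$, Lemma E.1 shows that, with probability at least $1-\varepsilon/2$,
$$Qh\le Ph+\sqrt{\rho v}+\rho\le-\beta\bar v+3\sqrt{\rho\bar v}+3\rho\le6\rho/\beta.$$
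Thus, for admissible $u$ and $P\in\mathcal C(Z)$,
$$\mathbb P\big(\eta Qh_{u,g}>1/2\mid Z,P\big)\le\varepsilon/2.\tag{10}$$

**Step 3: a game on the confidence set.** Define
$$Y_{u,g}=\max\{1-\eta Qh_{u,g},\ 1/2\}.$$
Fix $Z$ with $\mathcal C(Z)\neq\emptyset$, and a probability vector $w$ on $\{1,\dots,N\}$. We claim that some distribution $\nu=\nu_{Z,w}$ on the admissible predictions satisfies
$$\sum_{u,j}\nu(u)\,w_j\,\mathbb E\big[1/Y_{u,A_j(Z)}\mid P\big]\le1\quad\text{for all }P\in\mathcal C(Z).\tag{11}$$

Let $P$ be random with any finitely supported law on $\mathcal C(Z)$, and draw $Q$ from $k$ samples of $P$. By convexity, $\bar P=\mathbb EP$ lies in $\mathcal C(Z)$. Choose $u$ satisfying (8) for this $\bar P$. Fix $g$, and write $h=h_{u,g}$, $\bar v=\bar Ph^2$, $Y=Y_{u,g}$ and $\bar Y=\mathbb EY$. Then
$$\bar Y\ge1-\eta\bar Ph\ge1+\eta\beta\bar v.$$
By the law of total variance,
$$\operatorname{Var}(Qh)\le\mathbb E(Ph-\hat m_h)^2+\bar v/k\le2\rho\bar v.$$
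Truncation does not increase variance, so $\operatorname{Var}Y\le2\eta^2\rho\bar v\le(\bar Y-1)/6$. Now take expectations in the identity
$$\frac1Y=\frac1{\bar Y}-\frac{Y-\bar Y}{\bar Y^2}+\frac{(Y-\bar Y)^2}{\bar Y^2Y}.$$
Since $Y\ge1/2$ and $\bar Y\ge1$,
$$\mathbb E\frac1Y\le\frac1{\bar Y}+\frac{\bar Y-1}{3\bar Y^2}\le1.$$

This holds for every $g$ with the same $u$. The minimax theorem for finite games therefore gives a $\nu$ satisfying (11) on any prescribed finite subset of $\mathcal C(Z)$. Each constraint defines a closed subset of a compact simplex, so one $\nu$ satisfies them all. This proves the claim. When $\mathcal C(Z)$ is empty, let $\nu_{Z,w}$ be any distribution on $\mathcal U$.

**Step 4: aggregation across tasks.** Define
$$A^w(Z)=\sum_u\nu_{Z,w}(u)\,u,\qquad Y_j=\sum_u\nu_{Z,w}(u)\,Y_{u,A_j(Z)}.$$
We check the two conditions of Lemma D.5, with $P\sim\Pi$. Convexity of $1/y$, (11), (7) and $Y_j\ge1/2$ give
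$$\mathbb E\sum_jw_j/Y_j\le1+\varepsilon.$$
Next, $Qh_{u,g}\le1$ implies
$$Y_{u,g}\le1-\eta Qh_{u,g}+\eta\mathbf 1\{\eta Qh_{u,g}>1/2\}.$$
Using (7), (10) and convexity of the loss, we obtain
$$\mathbb EY_j\le1-\eta\big(\mathcal R(A^w)-\mathcal R(A_j)-\varepsilon\big).$$
Let $\hat A$ be the output of Lemma D.5. Its excess risk is at most
$$\frac{12\rho}{\beta n}\Big(\log\frac{4N}{\delta^2}+1\Big)+\varepsilon$$
with probability at least $1-\delta$. This proves (5), since $B=\mathcal O(K)$. The construction does not use $\Pi$, and it is measurable because the sample space is finite.

Finally, when $P\in\mathcal C(Z)$, the map $\hat A(Z)$ is a convex combination of admissible predictions. Hence (9), (7) and convexity give (6). ∎

**Remark C.1 (Why $|\mathcal G|$ matters).** Without control of $|\mathcal G|$, even two rules can force an excess risk of order $1/n$ for every $s\ge1$. Take squared loss and a prime $p\gg s^2$. Let $x$ be uniform on $\mathbb F_p$ and $y=((\phi(x)+\iota x^s)\bmod p)/p$. The task consists of a uniform polynomial $\phi$ of degree below $s$ and an independent $\iota\sim\mathrm{Bernoulli}(\lambda)$.

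The context is independent of $\iota$. With constant probability, it leaves exactly two candidate labels for the query, at distance at least $1/4$. The Bayes rule is their $\lambda$-weighted average. The Bayes rules for $\lambda=\frac12\pm\frac1{8\sqrt n}$ are therefore at squared distance $\Omega(1/n)$, while the two datasets are within total variation $1/3$.

### C.2 Proofs of Theorem 3.1 and Proposition 4.1

Put $\varepsilon=1/(2nT)$ and use the output coordinates of Lemma D.2. Round every covariate and label to fixed finite $\varepsilon$-nets of their domains. By Lemmas D.1 and D.2, rounding the prompt changes a Transformer's loss by at most $C\varepsilon$. Rounding the target changes the loss of any $\mathcal A$-valued prediction by at most $C\varepsilon$.

Take an $\varepsilon$-net $\theta_1,\dots,\theta_N$ of $\Theta$, and the set $\mathcal G$ from Lemma D.3. Let $A_j(Z)$ be a member of $\mathcal G$ uniformly within $C\varepsilon$ of $\mathrm{TF}_{\theta_j}(Z,\cdot)$.

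For each $0\le s\le\min\{S,T-1\}$, apply Theorem 3.5 with $k=T-s$ and confidence parameter $\delta/T$. At time $t$, the predictor $\hat A$ applies the rule for $s=s_t$ to its rounded window. Pairs are i.i.d. given the task, so $R_t$ agrees with the corresponding $\mathcal R$ up to rescaling and an error $C\varepsilon$. We have $K\le C\log^{d_m+1}(2nT)$ and $\log(2NT/\delta)\le C\Lambda$. A union bound over $s$ proves (2).

Each value $s<S$ occurs at most once among the $s_t$. If $S<T$, the value $S$ occurs $T-S$ times. Therefore
$$\frac1T\sum_{t=1}^T\Big(\frac1{s_t+1}+\frac1{T-s_t}\Big)\le\frac{2\log(eT)}T+\frac1S+\frac1T,$$
which gives (3).

For Proposition 4.1, every map $\mathrm{TF}_\theta(Z,\cdot)$ is within $C\varepsilon$ of $\mathcal G$. Hence $R_t(\mathrm{TF}_\theta\mid P)\ge\min_gP\ell_g-C\varepsilon$ for all $\theta$, and (6) applies. ∎

### C.3 Proof of Theorem 3.2

**Part (a).** The idea is to hide a parameter in a task that pretraining rarely sees.

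Put $m=\min\{S',T\}$, $\Delta=1/(4\sqrt m)$ and $q=c_0/n$, where $c_0\le1/3$ is a small universal constant. Let $\varphi(u)=\cos^2(\pi u/2)$ on $[-1,1]$. This is a density with variance $\sigma^2=1/3-2/\pi^2$. In task $P_\mu$, let $x=e_2$ and let $y-\mu$ have density $\varphi$. Consider the two priors
$$\Pi_\mu=(1-q)\delta_{P_0}+q\delta_{P_\mu},\qquad\mu\in\{7,\,7+\Delta\}.$$

*The comparator.* In the first layer, use one head with $W_Q=W_K=0$ and $W_V=e_1e_1^\top$. The query state becomes $e_2+\alpha e_1$, where $\alpha$ is the sum of the context labels divided by $2s_t+1$. We have $\alpha<1$ under $P_0$ or when $t=1$. Under $P_\mu$ with $t\ge2$, we have $\alpha\ge2$.

Two ReLU units, with input weights $e_1-e_2$ and $e_1-2e_2$, add $((\alpha-1)_+-(\alpha-2)_+)e_3$ to this state. Set $p_1=\mu e_3$, $p_2=\log(e^\sigma-1)e_2$, and all other weights to zero. All norms are below 10. For $t\ge2$, this Transformer outputs the true mean and standard deviation of the task.

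*Times $t\ge2$.* Fix any window-$S'$ predictor $A$. On a task with mean $\mu'$, optimizing over $\hat\sigma$ shows that its expected loss exceeds the comparator's by at least
$$\tfrac12\,\mathbb E\log\big(1+(\hat y-\mu')^2/\sigma^2\big)\ge0.$$
Since $\|(\sqrt\varphi)'\|_2=\pi/2$, Lemma E.3 bounds the total variation between the windows under $P_7$ and $P_{7+\Delta}$ by $\sqrt m\,\Delta\pi/2<1/2$. The two probabilities of $|\hat y-\mu|\ge\Delta/2$ therefore sum to at least $1/2$. On that event, $\frac12\log(1+(\hat y-\mu)^2/\sigma^2)\ge\Delta^2/16$. Summed over the two priors, the excess at time $t$ is at least $q\Delta^2/32=q/(512m)$.

*Time $t=1$.* The comparator outputs $(0,\sigma)$, while $y_1$ has variance $\sigma^2+q(1-q)\mu^2$. With $r=\mu^2/\sigma^2$, any prediction beats the comparator by at most
$$\tfrac12\big[qr-\log(1+q(1-q)r)\big]\le Cq^2.$$

Using $T\ge2$ and $T\ge m$, the two excess risks of $A$ sum to at least
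$$\frac q{1024m}-\frac{Cq^2}T\ge\frac q{2048m}$$
when $c_0$ is small. With probability at least $2/3$, all training tasks equal $P_0$. Conditionally on this event, $\hat A$ has the same law under both priors. Hence, under one prior, $\mathcal E(\hat A)\ge q/(4096m)$ with probability at least $1/3$.

**Part (b).** We build a balanced prior with two optimal Transformers that favor different tasks.

Write $b=B_{\rm TF}$ and $\sigma_0=\log2$. In this part, constants in $\mathcal O(\cdot)$ depend only on $L,M,d$. We choose $\mu>0$ small, set $\tau=\mu/10$, and then require $b$ to be small in terms of $\mu$.

Let $\xi$ be uniform on the unit ball, so that $\mathbb E\xi\xi^\top=\varsigma I$ with $\varsigma=1/(d+2)$. Define tasks $P_\pm$ by
$$x=(\xi_1,\tau\xi_2,\xi_3,\dots,\xi_d),\qquad y=\mu\pm x_2+\sigma\epsilon,\qquad\sigma^2=\sigma_0^2-\mu^2-\varsigma\tau^2,$$
where $\epsilon$ is uniform on $[-\sqrt3,\sqrt3]$. Both tasks have $\mathbb Ey=\mu$, $\mathbb Ey^2=\sigma_0^2$ and $|y|<2$. Write $R_\pm(\theta)$ for their risks and $R_\circ=(R_++R_-)/2$.

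*Expansion of the risk.* Hidden states differ from input tokens by $\mathcal O(b)$. Attention scores and MLP increments are $\mathcal O(b^2)$. Let $W$ be the sum of all value matrices, $\bar h$ the mean input token, and $U$ the matrix with rows $p_1^\top,p_2^\top$. Uniformly in the prompt length, the output before the softplus is
$$o=U(x+W\bar h)+\mathcal O(b^3).$$
As a function of $o$, the loss has the following gradient at zero:
$$r(y)=\Big(-\frac y{\sigma_0^2},\ \frac{\sigma_0^2-y^2}{2\sigma_0^3}\Big).$$
Its Hessian $\Gamma(y)$ at zero has entries
$$\Gamma_{11}=\frac1{\sigma_0^2},\qquad\Gamma_{12}=\frac y{\sigma_0^3},\qquad\Gamma_{22}=\frac{3y^2-\sigma_0^2}{4\sigma_0^4}+\frac{\sigma_0^2-y^2}{4\sigma_0^3}.$$

Under the balanced prior, $\mathbb E[r(y)x^\top]=0$ and $\mathbb E[\Gamma\mid x]=\sigma_0^{-2}\operatorname{diag}(1,1/2)+\mathcal O(\mu)$. The latter matrix lies between $I/2$ and $3I$. Given either task, $\mathbb Er(y)=(-\mu/\sigma_0^2,0)$, and the context is independent of the current pair. Taylor's formula gives
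$$R_\circ(\theta)-R_\circ(0)=-\alpha\mu^2p_1^\top We_1+\tfrac12\mathbb E\big[(Ux)^\top\Gamma\,Ux\big]+\mathcal O(b^3),\tag{12}$$
where $\alpha=\frac1{T\sigma_0^2}\sum_t\frac{s_t}{2s_t+1}\in[1/3,2]$.

*Minimizers favor one task.* Choose $p_1=be_2$, one value matrix equal to $be_2e_1^\top$, and all other weights zero. Then (12) is at most
$$-\mu^2b^2/3+3\tau^2b^2/2+\mathcal O(b^3)\le-\mu^2b^2/4.$$
For general $\theta$, write $p_1=p_{1,2}e_2+p_\perp$ with $p_\perp\perp e_2$. Since $\|W\|\le LMb$, expression (12) is at least
$$-2LM\mu^2b\big(|p_{1,2}|+\|p_\perp\|\big)+\tfrac\varsigma4\|p_\perp\|^2-\mathcal O(b^3)\ \ge\ -2LM\mu^2b\,|p_{1,2}|-\mathcal O(\mu^4b^2+b^3).$$
Thus any minimizer $\theta_\circ$ of $R_\circ$ has $|p_{1,2}|\ge b/(16LM)$.

Under $P_\pm$, we have $\mathbb E[yx]=\pm\varsigma\tau^2e_2$ and $\mathbb E[y^2x]=\pm2\mu\varsigma\tau^2e_2$. Also $R_+(0)=R_-(0)$. A first-order expansion therefore gives
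$$R_+(\theta_\circ)-R_-(\theta_\circ)=-\frac{2\varsigma\tau^2}{\sigma_0^2}\Big(p_{1,2}+\frac\mu{\sigma_0}p_{2,2}\Big)+\mathcal O(b^2).$$
For $\mu\le\sigma_0/(32LM)$ and small $b$, its absolute value is at least some $c_1>0$ independent of $n,S,T$.

*Reduction to testing.* Let $F$ reflect the second coordinate. Replace the weights by $W_QF$, $W_KF$, $FW_VF$, $A_1F$, $FA_2$ and $UF$. This preserves $\Theta$ and exchanges $R_+$ with $R_-$.

Let $\Pi_\pm$ give $P_+$ probability $1/2\pm q$, where $q=1/(8\sqrt n)$. Under either prior, $\theta_\circ$ or its reflection has risk at most $\min R_\circ-qc_1$. For any $\theta$, the risks under the two priors sum to $2R_\circ(\theta)$. Its two excess risks therefore sum to at least $2qc_1$.

Even if the task identities are revealed, the divergence between the two datasets is only $2nq\log\frac{1+2q}{1-2q}\le1/6$. By Lemma E.3, their total variation is below $0.3$. Hence one prior has $\mathcal E(\mathrm{TF}_{\hat\theta})\ge qc_1$ with probability at least $0.35$. ∎

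**Remark C.2 (Densities).** Fix $n,S,T$. Spread the intercept, slope and noise level of each task over a small ball, and in part (a) also spread $x$ around $e_2$. Our estimates use only moments of $y$, total variation distances between the two alternatives, and Transformer risks. These converge as the radius tends to zero, uniformly in $\theta$. Both bounds therefore persist with smaller constants.

### C.4 Proof of Proposition 3.3

Condition on the tasks, so that the $nT$ pairs are independent. Fix $\theta$ and replace the pair at time $t$ in one sequence. Its own loss changes by at most $C$. The only other affected losses have times $t<t'\le\min\{t+S,T\}$. Since $s_{t'}\ge t'-t$, Lemma D.1 bounds each of these changes by $C\log^{L-1}(eT)/(t'-t)$.

The empirical risk thus has bounded differences $C\log^L(eT)/(nT)$, and its conditional mean is $\bar R(\theta)$. Apply Lemma E.2 on a $1/(2nT)$-net of $\Theta$, and extend to $\Theta$ by Lipschitz continuity. The excess risk of ERM is at most twice the uniform deviation, which gives the first bound. For the second, repeat the argument with the $n$ sequences as the independent variables and bounded differences $C/n$. ∎

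### C.5 Proof of Proposition 3.4

Use the coordinates and the constant $\kappa$ from Lemma D.2. Take an $\varepsilon$-net $\theta_1,\dots,\theta_N$ with $\varepsilon=1/(2nT)$. Divide the positions into $J=\lceil T/(k+1)\rceil$ consecutive blocks of length at most $k+1$.

For a probability vector $w$, put $\tilde w_j=(1-\varepsilon)w_j+\varepsilon/N$. The predictor $A^w$ averages the outputs of the $\mathrm{TF}_{\theta_j}$ with weights proportional to $\tilde w_je^{-\kappa L_j}$, where $L_j$ is the loss of $\theta_j$ so far in the current block. It has window $S+k$.

Pick a block uniformly at random. Let $\xi_j$ be $\kappa$ times the difference between the block losses of $A^w$ and $\theta_j$. Concavity of $e^{-\kappa\ell}$ and telescoping give $\sum_j\tilde w_je^{\xi_j}\le1$. Hence
$$\xi_j\le G:=2+\log(N/\varepsilon),\qquad\sum_jw_je^{\xi_j}\le1+2\varepsilon.$$
For every $\xi\le G$,
$$\frac\xi{1-\xi/(2G)}\le e^\xi-1.$$
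Indeed, the left side is at most $\xi+\xi^2/2$ when $\xi\ge0$. For $\xi<0$, use $1-e^{-u}\le u/(1+u/2)$ with $u=-\xi$.

Set $Y_j=1-\xi_j/(2G)\ge1/2$. Then $\sum_jw_j/Y_j\le1+\varepsilon$, and
$$\mathbb EY_j=1-\eta\big(R(A^w)-R(\mathrm{TF}_{\theta_j})\big),\qquad\eta=\frac{\kappa T}{2GJ}\ge\frac{\kappa\min\{k+1,T\}}{4G}.$$
Lemma D.5, applied to the sequences with their random blocks, finishes the proof. ∎

## D Proofs of Lemmas

### D.1 Regularity of Transformers and of the loss

**Lemma D.1 (Stability).** *At every prompt length, hidden states are bounded by $C$. The output is $C$-Lipschitz in $\theta$ and in the largest perturbation of an input token. Replacing one of $s\le T$ context pairs changes the output by at most $C\log^{L-1}(eT)/s$.*

*Proof.* Each layer multiplies the largest token norm by at most $(1+MB_{\rm TF})(1+B_{\rm TF}^2)$. Divide the numerator and denominator of a head by $|J_i|$. Both become averages of smooth functions on a fixed compact set, and the denominator is at least $c$. Hence the distances $\Delta_i^{(l)}$ between the hidden states of two runs satisfy
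$$\Delta_i^{(l)}\le C\Big(\|\theta-\theta'\|+\Delta_i^{(l-1)}+\frac1{|J_i|}\sum_{j\in J_i}\Delta_j^{(l-1)}\Big).$$
Taking maxima over $i$ gives the Lipschitz claims.

For the last claim, put $\Sigma_l=\sum_i\Delta_i^{(l)}$. We have $\Sigma_0\le C$ and $\sum_i1/|J_i|\le C\log(eT)$, so $\Sigma_l\le C\log^l(eT)$. The query starts with $\Delta^{(0)}=0$ and obeys $\Delta^{(l)}\le C(\Delta^{(l-1)}+\Sigma_{l-1}/s)$. Iterating over the layers gives the result. ∎

**Lemma D.2 (Convex coordinates).** *In the coordinates $a=(\hat y/\hat\sigma,1/\hat\sigma)$, all Transformer outputs lie in a fixed compact rectangle $\mathcal A\subset\mathbb R\times(0,\infty)$. On $\mathcal A\times[-B_H,B_H]$, the loss is Lipschitz and satisfies (4) after rescaling $a$ and $\ell$ by constants. Also, $e^{-\kappa\ell}$ is concave in $a$ for some constant $\kappa>0$.*

*Proof.* The rectangle exists by Lemma D.1. The loss is $-\log a_2+(a_2y-a_1)^2/2$, and its Hessian in $a$ is
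$$\begin{pmatrix}1&-y\\-y&y^2+a_2^{-2}\end{pmatrix}.$$
The determinant is $a_2^{-2}\ge c$ and the trace is at most $C$, so the loss is uniformly strongly convex. Its gradient is bounded. This gives (4), and $\nabla^2\ell\succeq\kappa\nabla\ell\,\nabla\ell^\top$ for small $\kappa$. ∎

### D.2 Compressing the context

**Lemma D.3 (Entropy of query responses).** *Suppose attention is causal, and let $0<\varepsilon\le1/2$. There is a set $\mathcal G$ of $\mathcal A$-valued maps, with $\log|\mathcal G|\le C\log^{d_m+1}(1/\varepsilon)$, such that every map $x\mapsto\mathrm{TF}_\theta(Z,x)$ is uniformly within $C\varepsilon$ of a member of $\mathcal G$. Here $\theta\in\Theta$, and $Z$ may have any length.*

*Proof.* Fix a layer and a head. By causality, the keys $k_j$ and values $v_j$ of the $2s$ context tokens do not depend on $x$. Let $h$ be the query state, $q=W_Qh$ and $\lambda=1/(2s+1)$. The head outputs $F(h)/F_0(h)$, where
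$$(F_0,F)(h)=\lambda e^{\langle W_Kh,q\rangle}(1,W_Vh)+\lambda\sum_{j\le2s}e^{\langle k_j,q\rangle}(1,v_j),\qquad F_0\ge c.$$
Let the constant $b\ge1$ bound the norms of all keys, queries and values. The second term equals
$$\sum_{\alpha\in\mathbb N^{d_m}}\frac{(bq)^\alpha}{\alpha!}M_\alpha,\qquad M_\alpha=\lambda\sum_{j\le2s}(k_j/b)^\alpha(1,v_j)\in[-b,b]^{d+1}.$$
The coefficients of total degree $i$ have absolute sum $(b\|q\|_1)^i/i!$. So all coefficients together have absolute sum at most $C$. Those of degree above $r=\lceil\log_2(1/\varepsilon)\rceil$ have absolute sum at most $2^{-r}e^{2b\|q\|_1}\le C\varepsilon$.

Summarize $(\theta,Z)$ by $\theta$, $\lambda$, and the moments $M_\alpha$ with $|\alpha|\le r$ from every layer and head. The summary lies in a cube of side $C$ and dimension at most $Cr^{d_m}$.

Suppose two summaries agree coordinatewise within $\varepsilon$. At each layer, the two maps acting on the query state then differ by at most $C\varepsilon$ on the ball of possible states. Both maps are $C$-Lipschitz there. By induction over the layers, the outputs differ by at most $C\varepsilon$ for every $x$.

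Partition the cube into cells of side $\varepsilon$ and take one response from each occupied cell. This gives $\log|\mathcal G|\le Cr^{d_m}\log(C/\varepsilon)$. ∎

### D.3 Tools for aggregation

**Lemma D.4 (A midpoint with a margin).** *Assume (4). For every law $P$ and finite $\mathcal G$, there is a midpoint $u$ of two members of $\mathcal G$ such that*
$$P(\ell_g-\ell_u)\ge\tfrac{2\gamma}9\,P(\ell_g-\ell_u)^2\quad\text{for all }g\in\mathcal G.$$

*Proof.* Use the $L^2(P)$ seminorm. Let $g_0$ minimize $P\ell_g$ over $\mathcal G$, and put
$$\mathcal N=\{g\in\mathcal G:P(\ell_g-\ell_{g_0})\le\gamma\|g-g_0\|^2\}.$$
Choose $g_1\in\mathcal N$ farthest from $g_0$, at distance $r$, and let $u=(g_0+g_1)/2$. By (4), $P\ell_u\le P\ell_{g_0}-\gamma r^2/2$.

If $g\in\mathcal N$, then $\|g-u\|\le3r/2$, so $P(\ell_g-\ell_u)\ge\gamma r^2/2\ge\frac{2\gamma}9\|g-u\|^2$. Otherwise,
$$P(\ell_g-\ell_u)\ge\gamma\|g-g_0\|^2+2\gamma\|u-g_0\|^2\ge\tfrac\gamma2\|g-u\|^2.$$
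In both cases, conclude with $P(\ell_g-\ell_u)^2\le\|g-u\|^2$. ∎

**Lemma D.5 (Multiplicative update).** *Let $\omega_1,\dots,\omega_n$ be i.i.d. copies of $\omega$, let $\mathcal R$ be a convex risk, and let $\eta,\varepsilon>0$. Suppose each probability vector $w$ on $\{1,\dots,N\}$ has a predictor $A^w$ and positive variables $Y_j(w,\omega)$ satisfying*
$$\mathbb E\sum_j\frac{w_j}{Y_j}\le1+\varepsilon,\qquad\mathbb EY_j\le1-\eta\big(\mathcal R(A^w)-\mathcal R(A_j)-\varepsilon\big)\quad\text{for all }j.$$
*Start from uniform $w^1$, update $w^{i+1}_j\propto w^i_j/Y_j(w^i,\omega_i)$, and set $\hat A=\frac1n\sum_{i\le n}A^{w^i}$. Then, with probability at least $1-\delta$,*
$$\mathcal R(\hat A)-\min_j\mathcal R(A_j)\le\frac{\log(4N/\delta^2)+n\varepsilon}{\eta n}+\varepsilon.$$

*Proof.* Write $Y_{ij}=Y_j(w^i,\omega_i)$, and fix a minimizer $j^*$ of $\mathcal R(A_j)$. Applying the first condition successively shows that $N^{-1}\sum_j\prod_iY_{ij}^{-1}$ has mean at most $e^{n\varepsilon}$. By Markov's inequality, with probability at least $1-\delta/2$,
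$$\prod_iY_{ij^*}\ge\frac{\delta e^{-n\varepsilon}}{2N}.$$
Let $\mu_i=\mathbb E[Y_{ij^*}\mid\omega_1,\dots,\omega_{i-1}]$. The product $\prod_i(Y_{ij^*}/\mu_i)$ has mean one. So, with probability at least $1-\delta/2$,
$$\prod_iY_{ij^*}\le\frac2\delta\prod_i\mu_i\le\frac2\delta\exp\Big(-\eta\sum_i\big(\mathcal R(A^{w^i})-\mathcal R(A_{j^*})-\varepsilon\big)\Big).$$
Combine the two inequalities, take logarithms, and use convexity of $\mathcal R$. ∎

## E Technical Lemmas

The first two statements can be found in Boucheron et al. (2013), and the third in Tsybakov (2009, Chapter 2).

**Lemma E.1 (Bernstein's inequality).** *Let $X_1,\dots,X_k\in[-1,1]$ be i.i.d. with $\mathbb EX_1^2\le v$, and let $\lambda>0$. With probability at least $1-e^{-\lambda}$, their average is at most $\mathbb EX_1+\sqrt{2v\lambda/k}+\lambda/k$.*

**Lemma E.2 (Bounded differences).** *Suppose a function $F$ of independent variables changes by at most $c_i$ when the $i$-th variable is replaced. Then $\mathbb P(F-\mathbb EF\ge u)\le\exp(-2u^2/\sum_ic_i^2)$ for all $u>0$.*

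**Lemma E.3 (Two-point testing).** *Let $P,P'$ have densities $p,p'$. For every event $E$, $P(E)+P'(E^c)\ge1-\mathrm{TV}(P,P')$. Moreover,*
$$\mathrm{TV}(P,P')\le\sqrt{D_{\rm kl}(P\|P')/2},\qquad\mathrm{TV}(P^{\otimes m},P'^{\otimes m})\le\sqrt m\,\big\|\sqrt p-\sqrt{p'}\big\|_2.$$
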